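# Local Gaps in Gaussian Support Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For support vector machines (SVMs) with Gaussian kernel, convex Lipschitz loss and no offset, we show that the summands of the duality gap near a point certify the prediction at that point. Hence, for $\ell$ arbitrary examples in fixed dimension and regularization parameter $C$, the prediction is determined up to $\varepsilon$ by the examples within $O(\log^{3/2}(\ell C/\varepsilon))$ kernel widths. The exponent $3/2$ is optimal. For the hinge loss, in fixed dimension and exact real arithmetic, we use this to keep the duality gap below $\varepsilon$ under insertions and deletions. Updates take polylogarithmic time if the data are one-dimensional or have polylogarithmic density at the scale of the kernel. They take sublinear amortized expected time on all data if $C$ and $1/\varepsilon$ are polynomial in $\ell$. In the same setting, the SVM with offset can be trained with nearly linear work and polylogarithmic parallel depth.

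## 1 Introduction

Let $x_1,\dots,x_\ell\in\mathbb R^d$ be inputs and let $L_1,\dots,L_\ell:\mathbb R\to\mathbb R$ be convex $C$-Lipschitz losses. We call $(x_i,L_i)$ an *example* and allow repetitions. The SVM without offset [18] returns the solution $f^*$ of

$$\min_{f\in\mathcal H}\ \mathcal R(f):=\tfrac12\|f\|_{\mathcal H}^2+\sum_{i=1}^\ell L_i(f(x_i)),\tag{1}$$

where $\mathcal H$ is the reproducing kernel Hilbert space of the Gaussian kernel $k(x,x')=\exp(-\|x-x'\|^2/(2\gamma^2))$. We rescale the inputs so that $\gamma=1$. All results therefore hold for every kernel width, with distances measured in units of that width. The $L1$-SVM is the case $L_i(v)=C[1-y_iv]^+$, where $y_i=\pm1$ and $[t]^+=\max(0,t)$.

Most solvers work on the dual of (1). List, Hush, Scovel and Steinwart [13] showed that the usual dual stopping criteria bound the primal error, and they expressed the relevant gap of the $L1$-SVM as a sum with one nonnegative term per example. Their guarantee concerns the whole sum. We ask what a *part* of the sum certifies. If the terms near a point $c$ are small, is the prediction at $c$ correct, whatever happens elsewhere? If so, an SVM can be assembled from independent pieces and repaired locally when the data change.

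The rapid decay of the kernel does not settle this question, because a perturbation can pass from one support vector to the next. General bounds on such propagation [7, 16] have decay rates that deteriorate with the conditioning of the problem, and Gaussian kernel matrices can be arbitrarily ill-conditioned. The screening estimates of [15] concern linear problems with Green's function kernels and evenly spread points.

For SVMs, Hsieh, Si and Dhillon [11] bound the error of solving clusters separately by the total kernel mass between clusters, which is not small when clusters touch. Meister and Steinwart [14] and Thomann et al. [19] prove learning rates for spatially decomposed SVMs, viewed as new estimators. Zakai and Ritov [20] show that consistent learning rules are local in an asymptotic statistical sense. None of these results recovers the solution of (1) to high accuracy from nearby examples on an arbitrary training set.

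We prove that the gap does localize (Theorem 1). As a consequence, if two training sets of size at most $\ell$ agree within distance $r\ge\max(2,\sqrt d)^{3/2}$ of $c$, then their solutions differ at $c$ by at most

$$14\,C\ell\,\exp\big(-r^{2/3}/4\big)$$

(Theorem 2). No separation, density or nondegeneracy assumption is needed. The exponent $2/3$ cannot be increased, even for the $L1$-SVM on the line (Theorem 3).

For the $L1$-SVM in fixed dimension we derive a dynamic algorithm without offset (Theorem 4) and a parallel algorithm with offset (Theorem 5). To our knowledge, Theorem 4 gives the first sublinear bounds for updating a Gaussian SVM to high accuracy on arbitrary data. The classical incremental method [5] adjusts the margins of all examples in each of its steps. The almost linear static algorithm of Gu, Song and Zhang [10] allows logarithmic dimension, but requires data of small radius relative to the kernel width. Some restriction on the dimension is to be expected: for $d=\omega(\log\ell)$, high-accuracy training needs almost quadratic time under the Strong Exponential Time Hypothesis [2].

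Section 2 proves the locality results for general losses. Section 3 turns them into algorithms, and Section 4 lists open problems.

## 2 Local gaps

For $\beta\in\mathbb R^\ell$ write $f_\beta:=\sum_i\beta_ik(\cdot,x_i)$, so that $\|f_\beta\|_\infty\le\|\beta\|_1$. Put $h_i(s):=\sup_v(-sv-L_i(v))$. We call $\beta$ *feasible* if all $h_i(\beta_i)$ are finite, which implies $|\beta_i|\le C$. The *gap terms* of a feasible $\beta$ are

$$g_i(\beta):=L_i(f_\beta(x_i))+h_i(\beta_i)+\beta_if_\beta(x_i)\ \ge 0 .$$

Their sum $G(\beta)$ is the duality gap, and weak duality gives $\mathcal R(f_\beta)-\mathcal R(f^*)\le G(\beta)$.

The optimality condition for (1) provides a feasible $\beta^*$ with $f^*=f_{\beta^*}$ and $-\beta_i^*\in\partial L_i(f^*(x_i))$. Write $v=f_\beta(x_i)$ and $v^*=f^*(x_i)$. Adding the inequalities $L_i(v)\ge L_i(v^*)-\beta_i^*(v-v^*)$ and $h_i(\beta_i)\ge-\beta_iv^*-L_i(v^*)$ yields

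$$(\beta_i-\beta_i^*)\,\big(f_\beta(x_i)-f^*(x_i)\big)\le g_i(\beta).\tag{2}$$

Summing (2) gives the familiar bound $\|f_\beta-f^*\|_{\mathcal H}^2\le G(\beta)$. We will instead sum (2) with weights concentrated near $c$, in the spirit of the weighted estimates of Combes and Thomas [6]. The difficulty is that the weighted left-hand side is no longer a positive semidefinite form.

### 2.1 A weighted energy inequality

For $z\in\mathbb C^d$ let $z^2:=\sum_jz_j^2$, and for $x\in\mathbb R^d$ let $k_x(z):=\exp(-(z-x)^2/2)$. This extends each $f_\beta$ to an entire function. On $\mathbb C^d$ consider the measure

$$d\mu(z):=\pi^{-d}e^{-2\|\operatorname{Im}z\|^2}\,dz,$$

with $L^2$-norm $\|\cdot\|_\mu$. Then

$$|k_x(z)|^2\,d\mu(z)=\pi^{-d}e^{-\|z-x\|^2}\,dz,\tag{3}$$

and in particular $\|k_x\|_\mu=1$. The next lemma is Bargmann's reproducing formula [3], in the form used by Steinwart, Hush and Scovel [17] to describe $\mathcal H$.

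**Lemma 1.** *If $F\in L^2(\mu)$ is entire and $x\in\mathbb R^d$, then $F(x)=\int F\,\overline{k_x}\,d\mu$.*

*Proof.* The function $E(\zeta):=F(x+\zeta)/k_x(x+\zeta)$ is entire. By (3) the integral equals $\pi^{-d}\int E(\zeta)e^{-\|\zeta\|^2}d\zeta$, and it converges absolutely. Averaging over the rotations $\zeta\mapsto e^{\mathrm i\theta}\zeta$ gives $E(0)=F(x)$ by the mean value property. □

For $\rho\ge\max(2,\sqrt d)$ and $c\in\mathbb R^d$ define

$$r:=\rho^{3/2},\qquad w_c(z):=\exp\Big(-\frac{(z-c)^2}{2\rho^2}\Big),\qquad I_c:=\{i:\|x_i-c\|\le r\}.$$

On $\mathbb R^d$ we have $0<w_c\le1$, and $w_c(x_i)\le e^{-\rho/2}$ for $i\notin I_c$.

**Lemma 2.** *Let $\rho\ge\max(2,\sqrt d)$, $\Delta\in\mathbb R^\ell$ and $u:=f_\Delta$. Then*

$$\|w_cu\|_\mu^2\le2\sum_{i\in I_c}w_c(x_i)\,\Delta_i\,u(x_i)+44\,\|\Delta\|_1^2\,e^{-\rho/2}.\tag{4}$$

*Moreover, for all $x\in\mathbb R^d$,*

$$|w_c(x)u(x)|\le\|w_cu\|_\mu\qquad\text{and}\qquad\Big|\sum_{i=1}^\ell w_c(x_i)\Delta_ik(x,x_i)\Big|\le\|w_cu\|_\mu.\tag{5}$$

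*Proof.* Write $w=w_c$. Since $|w(z)|^2\le e^{\|\operatorname{Im}z\|^2/4}$, equation (3) shows that $wk_x\in L^2(\mu)$ for every real $x$. By Lemma 1, the two expressions in (5) are the moduli of $\int wu\,\overline{k_x}\,d\mu$ and $\int wk_x\,\overline u\,d\mu$. Hence (5) follows from the Cauchy–Schwarz inequality.

Applying Lemma 1 to $wu$ at each $x_i$ and taking real parts gives

$$\sum_{i=1}^\ell w(x_i)\Delta_iu(x_i)=\int(\operatorname{Re}w)\,|u|^2\,d\mu .$$

With $\psi:=[\,|w|^2-2\operatorname{Re}w\,]^+$ we therefore have

$$\|wu\|_\mu^2\le2\sum_{i=1}^\ell w(x_i)\Delta_iu(x_i)+\int\psi\,|u|^2\,d\mu .$$

The indices outside $I_c$ contribute at most $2\|\Delta\|_1^2e^{-\rho/2}$ to the first term. For the second term we use $|u|^2\le\|\Delta\|_1\sum_i|\Delta_i|\,|k_{x_i}|^2$ and (3). It then suffices to prove

$$\mathbb E\,\psi(x+\zeta)\le42\,e^{-\rho/2}\qquad\text{for all }x\in\mathbb R^d,\tag{6}$$

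where $\zeta$ has density $\pi^{-d}e^{-\|\zeta\|^2}$ on $\mathbb C^d$.

Put $a:=x-c$ and

$$Y:=\frac{a\cdot\zeta+\zeta^2/2}{\rho^2},\qquad V:=\max(|\operatorname{Re}Y|,|\operatorname{Im}Y|),$$

so that $w(x+\zeta)=w(x)e^{-Y}$. If $V\le1/2$, then $w(x+\zeta)$ has modulus at most $e^{1/2}$ and argument in $[-1/2,1/2]$. As $e^{1/2}<2\cos(1/2)$, this gives $\psi(x+\zeta)=0$. If $V>1/2$, then

$$\psi(x+\zeta)\le3w(x)e^{2V}\le3e^{1-\rho/2}\,w(x)\,e^{\rho V}.\tag{7}$$

To bound $\mathbb Ee^{\rho V}$, let $\sigma\in\mathbb C$ have modulus one and write $\sigma\zeta=s+\mathrm it$. The real vectors $s$ and $t$ are independent, each with density $\pi^{-d/2}e^{-\|\cdot\|^2}$. With $\lambda:=1/\rho\le1/2$,

$$\rho\operatorname{Re}(\sigma^2Y)=\lambda\Big((\operatorname{Re}\sigma)\,a\cdot s-(\operatorname{Im}\sigma)\,a\cdot t+\tfrac12\|s\|^2-\tfrac12\|t\|^2\Big).$$

Evaluating the two Gaussian integrals and using $d\lambda^2\le1$ gives

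$$\mathbb E\,e^{\rho\operatorname{Re}(\sigma^2Y)}\le\Big(1-\frac{\lambda^2}4\Big)^{-d/2}\exp\Big(\frac{\lambda^2\|a\|^2}{4-2\lambda}\Big)\le e^{d\lambda^2/4}\,e^{\lambda^2\|a\|^2/2}\le\frac{e^{1/4}}{w(x)}.$$

Now $V$ is the maximum of $\operatorname{Re}(\sigma^2Y)$ over $\sigma^2\in\{\pm1,\pm\mathrm i\}$, so $w(x)\,\mathbb Ee^{\rho V}\le4e^{1/4}$. Together with (7) and $12e^{5/4}<42$, this proves (6). □

### 2.2 Local gaps and primal accuracy

**Theorem 1.** *Let $\rho\ge\max(2,\sqrt d)$. For every feasible $\beta$ and every $c\in\mathbb R^d$,*

$$|f_\beta(c)-f^*(c)|^2\le\|w_c(f_\beta-f^*)\|_\mu^2\le2\sum_{i\in I_c}w_c(x_i)\,g_i(\beta)+176\,C^2\ell^2e^{-\rho/2}.$$

*Proof.* Apply Lemma 2 to $\Delta=\beta-\beta^*$, and use (2), $\|\Delta\|_1\le2C\ell$ and $w_c(c)=1$. □

The right-hand side can be computed from $\beta$. It gives a stopping criterion for a single prediction, and it places no condition on the gap terms of distant examples. The same lemma compares the solutions $f_T^*$ and $f_{T'}^*$ of (1) for two training sets.

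**Theorem 2.** *Let $r\ge\max(2,\sqrt d)^{3/2}$. Let $T$ and $T'$ be training sets of size at most $\ell$, with convex $C$-Lipschitz losses, that contain the same examples within distance $r$ of $c$. Then*

$$|f_T^*(c)-f_{T'}^*(c)|\le14\,C\ell\,\exp\big(-r^{2/3}/4\big).$$

*Proof.* List the common examples within distance $r$ of $c$ once, followed by the other examples of $T$ and of $T'$. Extend both optimal dual vectors by zeros to this list and let $\Delta$ be their difference. Then $u=f_\Delta=f_T^*-f_{T'}^*$ and $\|\Delta\|_1\le2C\ell$. For $i\in I_c$, monotonicity of $\partial L_i$ gives $\Delta_iu(x_i)\le0$. Lemma 2 with $\rho=r^{2/3}$ now yields $u(c)^2\le176\,C^2\ell^2e^{-\rho/2}$. □

In particular, one may discard all examples outside the ball and train on the rest.

*Remark 1.* Replacing $L_i$ by $L_i(\cdot+b)$ shows that both theorems hold for any *fixed* offset $b$. An optimized offset is not local: for the hinge loss and a single example, flipping the label changes the sign of the decision function everywhere.

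### 2.3 The exponent is optimal

**Theorem 3.** *Consider (1) with the hinge loss and $C=1$, in any dimension. For every integer $m\ge1$ there are a training set $T$ of size at most $e^{7m}$, a point $c$, and an example of $T$ at distance more than $m^{3/2}$ from $c$ whose deletion changes $f_T^*(c)$ by at least $e^{-10m}$.*

*Proof.* We place all points on a line. Let $h:=m^{-1/2}$ and $n:=m^2$. For $j=0,\dots,n$ give the site $jh$ the label $y_j=(-1)^j$, and let $Q:=(k(ih,jh))_{0\le i,j\le n}$. By Poisson summation, the symbol of this Toeplitz matrix is

$$\frac{\sqrt{2\pi}}h\sum_{j\in\mathbb Z}\exp\Big(-\frac{(\xi+2\pi j)^2}{2h^2}\Big)\ge e^{-\pi^2m/2},\qquad|\xi|\le\pi .$$

The same lower bound holds for the eigenvalues of $Q$. Hence $\beta:=Q^{-1}y$ satisfies

$$\|\beta\|_\infty\le N:=\big\lceil\sqrt{n+1}\,e^{\pi^2m/2}\big\rceil .$$

All minors of a Gaussian kernel matrix on increasing real points are positive [12]. Thus $(-1)^{i+j}(Q^{-1})_{ij}>0$, and therefore $y_j\beta_j\ge(Q^{-1})_{jj}\ge1$.

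Let $T_0$ contain $N$ copies of each labeled site. Its size is at most $2(m^2+1)^{3/2}e^{5m}\le e^{7m}$. Give each copy of site $j$ the coefficient $\beta_j/N$. The resulting function has margin exactly one at every example, and $y_j\beta_j/N\in[0,1]$. So it satisfies the optimality condition and equals $f^*_{T_0}$.

Let $T_N$ be obtained by deleting all copies of site $0$. The same argument shows that $f^*_{T_N}$ interpolates the labels at the sites $h,\dots,nh$. Thus $u:=f^*_{T_0}-f^*_{T_N}$ vanishes at these sites. It has the form $e^{-x^2/2}P(e^{hx})$, where $P$ is a polynomial of degree at most $n$ with $P(0)=\beta_0\ge1$. Consequently,

$$u(x)=\beta_0\,e^{-x^2/2}\prod_{j=1}^n\big(1-e^{hx-jh^2}\big).$$

At $c:=(n+\frac12)h>m^{3/2}$ this gives

$$|u(c)|=\beta_0\,e^{-nh^2/2-h^2/8}\prod_{j=0}^{n-1}\big(1-e^{-(j+1/2)h^2}\big).$$

The function $t\mapsto-\ln(1-e^{-t})$ is positive and convex, and its integral over $(0,\infty)$ is $\pi^2/6$. The midpoint rule underestimates this integral, so the product is at least $e^{-\pi^2m/6}$. Hence $|u(c)|\ge e^{-3m}$.

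Finally, pass from $T_0$ to $T_N$ by $N\le e^{7m}$ single deletions. One of them changes the value at $c$ by at least $e^{-10m}$. □

Thus no bound of the form $\mathrm{poly}(C\ell)\exp(-\Omega(r^\theta))$ holds with $\theta>2/3$. For the hinge loss with $C=1$ and fixed $d$, Theorems 2 and 3 show that the worst-case radius needed to determine $f^*(c)$ up to $\ell^{-2}$ is $\Theta(\log^{3/2}\ell)$.

## 3 Applications to SVM optimization

From now on $d$ is fixed, and constants in $O(\cdot)$ may depend on it. We count exact operations on real numbers, including $\exp$, $\ln$, square roots and rounding to integers.

Fix $b\in\mathbb R$ and let $L_i(v)=C[1-y_i(v+b)]^+$. The $L1$-SVM without offset is the case $b=0$. The feasible vectors are given by $\beta_i=y_i\alpha_i$ with $\alpha\in[0,C]^\ell$, and we write $f_\alpha$, $g_i(\alpha)$ and $G(\alpha)$ accordingly. We have $g_i(\alpha)=\Gamma_i(\alpha_i,f_\alpha(x_i))$, where

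$$\Gamma_i(s,v):=C\,[1-y_i(v+b)]^+-s\,\big(1-y_i(v+b)\big),\qquad s\in[0,C].$$

Up to the sign convention for $b$, these are the summands in [13, Eq. (19)]. Each $\Gamma_i$ is affine in $s$ and $C$-Lipschitz in $v$.

Given $\varepsilon>0$, put

$$M:=\max(2,\ell,C,1/\varepsilon,1+|b|),\qquad\rho:=A\ln M,\qquad\delta:=e^{-\rho/2},$$

where $A$ is a sufficiently large constant depending only on $d$. Then $r=O(\log^{3/2}M)$. We write $\tilde O(\cdot)$ to hide powers of $\log M$ whose exponents depend only on $d$. In Sections 3.1–3.3, $\ell$ need only be an upper bound on the number of examples.

### 3.1 Gluing local solutions

A *local solution at* $c\in\mathbb Z^d$ is a feasible $\alpha^c$ that vanishes outside $I_c$ and satisfies $\sum_{i\in I_c}g_i(\alpha^c)\le\delta$. In other words, it has gap at most $\delta$ for the SVM trained on $I_c$ alone.

Dual solutions are unstable, so neighbouring local solutions may disagree strongly on shared examples. Nevertheless, a smooth average of them has a small global gap. Put $Z:=(1+e^{-\rho})^d(2\pi\rho^2)^{d/2}$ and

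$$\alpha_i:=\frac1Z\sum_{c\in\mathbb Z^d:\ i\in I_c}w_c(x_i)\,\alpha_i^c .\tag{8}$$

**Lemma 3.** *For any choice of local solutions, the vector (8) is feasible and satisfies $G(\alpha)\le\varepsilon$ and $\|f_\alpha-f^*\|_\infty\le\varepsilon/4$. Moreover, $|f_{\alpha^c}(x)-f^*(x)|\le\varepsilon/4$ whenever $\|x-c\|_\infty\le1/2$.*

*Proof.* By Poisson summation, $\sum_{j\in\mathbb Z}e^{-(t-j)^2/(2\rho^2)}$ lies within a factor $1\pm e^{-\rho}$ of $\sqrt{2\pi}\,\rho$ for all real $t$. Hence

$$(1-2de^{-\rho})Z\le\sum_{c\in\mathbb Z^d}w_c(x)\le Z .$$

The centres with $\|x-c\|>r$ contribute at most $e^{-\rho/4}\sum_c\sqrt{w_c(x)}\le2^{d/2}e^{-\rho/4}Z$. So the weights in (8) sum to $1-\theta_i$, where $0\le\theta_i=O(e^{-\rho/4})$. In particular, $\alpha$ is feasible.

Call $c$ *active* if $I_c\ne\emptyset$. The number of active centres is at most $\ell(2r+1)^d=O(M\rho^{d/2}Z)$. For every $c$, active or not, Theorem 1 gives

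$$\|w_c(f_{\alpha^c}-f^*)\|_\mu\le\eta:=14M^2e^{-\rho/4}.\tag{9}$$

With $\Delta_i^c:=y_i\alpha_i^c-\beta_i^*$ we have

$$f_\alpha-f^*=\frac1Z\sum_{c\text{ active}}\ \sum_{i\in I_c}w_c(x_i)\Delta_i^c\,k(\cdot,x_i)-\sum_i\theta_i\beta_i^*\,k(\cdot,x_i).$$

By (9) and the second part of (5), each inner sum is uniformly bounded by $\eta+2M^2e^{-\rho/2}\le2\eta$. Therefore $\|f_\alpha-f^*\|_\infty=O(M\rho^{d/2}\eta)$.

Next, let $v_i^*:=f^*(x_i)$. Since $\Gamma_i$ is affine in its first argument and $C$-Lipschitz in its second,

$$g_i(\alpha)\le C\|f_\alpha-f^*\|_\infty+\theta_i\Gamma_i(0,v_i^*)+\frac1Z\sum_{c:\ i\in I_c}w_c(x_i)\,\Gamma_i(\alpha_i^c,v_i^*).$$

Here $\Gamma_i(0,v_i^*)\le2M^3$. By (9) and the first part of (5),

$$w_c(x_i)\,\Gamma_i(\alpha_i^c,v_i^*)\le g_i(\alpha^c)+C\eta .$$

Summing over $i$ gives $G(\alpha)=O(M^5\rho^{d/2}e^{-\rho/4})$.

Finally, $\|x-c\|_\infty\le1/2$ implies $w_c(x)\ge e^{-1/8}$, so $|f_{\alpha^c}(x)-f^*(x)|\le2\eta$ by (5) and (9). All three bounds are $O(M^{5-A/8})$ with constants independent of $A$. They are therefore at most $\varepsilon/4$ when $A$ is large enough. □

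### 3.2 Computing a local solution

Near $c$ we replace the kernel by a truncated Taylor expansion, as in the fast Gauss transform [8]. Put $\tau:=\delta/(4M^4)$ and $q:=\lceil2r^2+\ln(1/\tau)\rceil$. Let $\Psi_c(x)\in\mathbb R^p$ have the coordinates

$$e^{-(x-c)^2/2}\,\frac{(x-c)^{\mathbf j}}{\sqrt{\mathbf j!}},\qquad\mathbf j\in\mathbb N_0^d,\quad|\mathbf j|<q .$$

Then $p\le q^d=\tilde O(1)$. Summing the full exponential series shows that

$$\|\Psi_c(z)\|\le e^{\|\operatorname{Im}z\|^2}\qquad\text{for }z\in\mathbb C^d.\tag{10}$$

If $x$ and $x'$ are within distance $r$ of $c$ and $t:=\|x-c\|\,\|x'-c\|$, then

$$|k(x,x')-\Psi_c(x)\cdot\Psi_c(x')|\le e^{-t}\sum_{j\ge q}\frac{t^j}{j!}\le e^{2t-q}\le\tau.\tag{11}$$

Let $\operatorname{clip}$ denote projection onto $[0,C]$. For $\omega\in\mathbb R^p$ and $i\in I_c$ define

$$a_i(\omega):=\operatorname{clip}\Big(\frac{1-y_i(\omega\cdot\Psi_c(x_i)+b)}\tau\Big),\qquad S_c(\omega):=\sum_{i\in I_c}y_i\,a_i(\omega)\,\Psi_c(x_i).\tag{12}$$

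Finally, put $H:=1+\ell/\tau$ and $\iota:=\tau/(8H)$. Note that $H$, $1/\tau$ and $1/\iota$ are all $M^{O(1)}$.

**Lemma 4.** *Suppose $S_c(\omega)$ can be evaluated with error at most $\iota$ whenever $\|\omega\|\le2M^2$. With $\tilde O(1)$ such evaluations and $\tilde O(1)$ further operations, one can deterministically find $\omega^c$ such that $\alpha_i^c:=a_i(\omega^c)$, $i\in I_c$, defines a local solution, and*

$$|f_{\alpha^c}(x)-\omega^c\cdot\Psi_c(x)|\le2M^2\tau\le\varepsilon/4\qquad\text{for }\|x-c\|\le r.\tag{13}$$

*Proof.* Consider the smoothed objective

$$P(\omega):=\tfrac12\|\omega\|^2+\sum_{i\in I_c}\max_{0\le s\le C}\Big(s\big(1-y_i(\omega\cdot\Psi_c(x_i)+b)\big)-\tfrac\tau2s^2\Big).$$

The maximizers are the $a_i(\omega)$. The function $P$ is $1$-strongly convex, and its gradient $\omega-S_c(\omega)$ is $H$-Lipschitz. Its minimizer $\omega^*$ satisfies $\|\omega^*\|\le C\ell\le M^2$.

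It suffices to find $\omega^c$ with $\|\nabla P(\omega^c)\|\le\tau$. Indeed, (10) and (11) then imply (13). The maximizing property of $a_i$ gives $\Gamma_i(\alpha_i^c,\omega^c\cdot\Psi_c(x_i))\le\tau C^2/2$, and so

$$\sum_{i\in I_c}g_i(\alpha^c)\le\ell\,\big(\tau C^2/2+2CM^2\tau\big)\le\delta .$$

Run the central-cut ellipsoid method [9], starting from the ball of radius $2M^2$ about the origin. If the current centre $\omega$ lies outside this ball, cut with normal $\omega$. Otherwise compute $v$ with $\|v-\nabla P(\omega)\|\le\iota$. If $\|v\|\le\tau/2$, return $\omega$. If not, cut with normal $v$.

In the last case $\|\nabla P(\omega)\|\ge\tau/4$, so $t:=\|\omega-\omega^*\|\ge\tau/(4H)=2\iota$. Hence

$$v\cdot(\omega-\omega^*)\ge t^2-\iota t\ge t^2/2\qquad\text{and}\qquad\|v\|\le2Ht .$$

Thus every cut retains the ball of radius $\tau/(16H^2)$ about $\omega^*$. Each cut multiplies the volume by at most $e^{-1/(2p+2)}$ and costs $O(p^2)$ operations. The method therefore stops after $O(p^2\log M)$ steps. □

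### 3.3 Insertions and deletions

We use the following theorem of Agarwal, Matoušek and Sharir [1]. Fix $\nu>0$, and consider ranges in $\mathbb R^d$ defined by a bounded number of polynomial inequalities of bounded degree. Any $n$ points with weights in a commutative semigroup can be preprocessed in expected time $O(n^{1+\nu})$ so that the total weight in a query range is found in time $n^{1-1/d}\log^{O(1)}n$.

**Theorem 4.** *Fix $d$, and consider the $L1$-SVM without offset on a training set that starts empty, undergoes arbitrary insertions and deletions, and never has more than $\ell$ examples. One can maintain an implicit representation of a feasible $\alpha$ with $G(\alpha)\le\varepsilon$. For given parameters, $\alpha$ depends only on the current training set. In time $\tilde O(1)$ one can compute any $\alpha_i$ and, for any $x$, a number within $\varepsilon$ of both $f_\alpha(x)$ and $f^*(x)$. Each of the following update times can be achieved.*

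*(a) Deterministic worst-case time $\tilde O(1+n_x)$, where $n_x$ is the number of examples within distance $2r=O(\log^{3/2}M)$ of the inserted or deleted input $x$.*

*(b) Deterministic worst-case time $\tilde O(1)$, if $d=1$.*

*(c) Amortized expected time $O(\ell^{1-1/d+\nu})$ for any fixed $\nu>0$, if $M\le\ell^\kappa$ for a fixed $\kappa$. The implied constant depends on $d$, $\nu$ and $\kappa$.*

*Proof.* Store the vectors $\omega^c$ of Lemma 4 in a balanced search tree, omitting those that are zero. For inactive $c$ the procedure returns $\omega^c=0$. Equations (12) and (8) define $\alpha$, and $G(\alpha)\le\varepsilon$ by Lemma 3.

Each $\alpha_i$ involves $O(r^d)$ centres. A prediction at $x$ is $\omega^c\cdot\Psi_c(x)$ for a nearest lattice point $c$, and its accuracy follows from Lemma 3 and (13). After an update at $x$ we recompute $\omega^c$ from scratch for the $O(r^d)$ centres within distance $r$ of $x$.

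It remains to evaluate $S_c$. In each case below, the computed value depends only on $c$, $\omega$ and the examples in $I_c$. Hence $\alpha$ does not depend on the update history.

For (a), keep the lists $I_c$ and evaluate (12) directly. Every example involved lies within distance $2r$ of $x$.

For (b) and (c), cover the ball of radius $r$ about $c$ by $O((r/\sigma)^d)$ disjoint half-open cubes of diameter $2\sigma\le1$. On each cube, replace both occurrences of $\Psi_c$ in (12) by its Taylor polynomial of degree $D$ about the centre of the cube. By (10) and Cauchy's estimate, this changes $\Psi_c$ by at most $3\sigma^D$ in norm. It therefore changes $S_c(\omega)$ by at most

$$3\sigma^D\ell\,(2M^2/\tau+C),$$

which is at most $\iota$ for some $D=O(1+\log M/\log(1/\sigma))$.

For a fixed cube and label, the three cases of the clipping divide the part of the ball inside the cube into three ranges. Each range is defined by $O(1)$ polynomial inequalities of degree at most $\max(D,2)$. On each range the modified summand is a polynomial in $x_i$ of degree at most $2D$. So it suffices to answer $O((r/\sigma)^d)$ range queries for the sums of the monomial vectors $(x_i^{\mathbf j})_{|\mathbf j|\le2D}$.

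For (b), take $\sigma=1/2$, so that $D=O(\log M)$. For each label, keep the distinct inputs at the leaves of a balanced tree. Each node stores the interval spanned by its inputs and their monomial sums, counted with multiplicity. A query descends from a node only if one of the nonconstant polynomials defining the range has a zero in its interval. Sturm's theorem decides this in time $D^{O(1)}$. If there is no such zero, the inputs of the node are all inside or all outside the range. Only $O(D)$ nodes per level are visited, so queries and tree updates take time $\tilde O(1)$.

For (c), take $\sigma=\min(1/2,\ell^{-\nu/(2d)})$, so that $D=O(1)$. Use the structure of [1] for each label, made dynamic by the logarithmic method [4]. Treat a deletion as an insertion with negated weight, and rebuild after every $\ell$ updates. Maintenance costs amortized expected time $O(\ell^{\nu/2}\log\ell)$ if [1] is applied with exponent $\nu/2$. One update requires $\tilde O(\ell^{\nu/2})$ queries, each costing $\ell^{1-1/d}\log^{O(1)}\ell$. The claimed bound follows. □

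*Remark 2.* If every unit ball contains $\tilde O(1)$ examples, then (a) gives polylogarithmic update time, however close together those examples lie. All $\ell$ leave-one-out predictions can then be computed to accuracy $\varepsilon$ in total time $\tilde O(\ell)$. On any data, deleting an example yields exactly the vector $\alpha$ that would have been computed had the example never been inserted.

### 3.4 Parallel training with offset

The $L1$-SVM with offset minimizes jointly over $f$ and $b$. Its dual minimizes

$$W(\alpha):=\tfrac12\|f_\alpha\|_{\mathcal H}^2-\sum_i\alpha_i$$

over $\alpha\in[0,C]^\ell$ with $y\cdot\alpha=0$. We now write $G_b$ for the gap at offset $b$. If $y\cdot\alpha=0$, then $G_b(\alpha)$ is the primal objective at $(f_\alpha,b)$ plus $W(\alpha)$. It therefore bounds both the primal and the dual error, and $\inf_bG_b(\alpha)$ is the gap studied in [13].

**Theorem 5.** *Fix $d$ and let $M=\max(2,\ell,C,1/\varepsilon)$. For any $\ell$ labeled examples one can deterministically compute $b$ and $\alpha\in[0,C]^\ell$ with $y\cdot\alpha=0$ and $G_b(\alpha)\le\varepsilon$, using work $\tilde O(\ell)$ and parallel depth $\tilde O(1)$.*

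*Proof.* Put $t:=\min(1,\varepsilon/(C\ell)^2)$, $\varepsilon':=\varepsilon t/6$ and $B:=C\ell+2$.

First fix $b\in[-B,B]$. Using accuracy $\varepsilon'$ and this offset enlarges $M$ only polynomially. Form the lists $I_c$ by parallel sorting; their total length is $\tilde O(\ell)$. Run Lemma 4 for all active centres simultaneously, evaluating (12) by parallel summation. Then (8) gives a vector $\alpha(b)$ with $G_b(\alpha(b))\le\varepsilon'$, in work $\tilde O(\ell)$ and depth $\tilde O(1)$.

Let $W_b(\alpha):=W(\alpha)+b\,y\cdot\alpha$, and let $W_b^*$ be its minimum over $[0,C]^\ell$. The formula for $\Gamma_i$ shows that

$$G_b(\alpha)=\max_{\alpha'\in[0,C]^\ell}\nabla W_b(\alpha)\cdot(\alpha-\alpha').$$

Convexity, and a step of length $t$ towards a maximizing $\alpha'$, give respectively the two inequalities

$$W_b(\alpha)-W_b^*\le G_b(\alpha)\le\frac{W_b(\alpha)-W_b^*}t+\frac{t(C\ell)^2}2.\tag{14}$$

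For $b=B$, the vector that equals $C$ on negative examples and $0$ on positive examples has zero gap and satisfies $y\cdot\alpha\le0$. For $b=-B$, the opposite choice has zero gap and satisfies $y\cdot\alpha\ge0$. Starting from these two vectors, $O(\log M)$ bisection steps give $b_1<b_2$ with

$$b_2-b_1\le\frac{\varepsilon'}{C\ell}\qquad\text{and}\qquad y\cdot\alpha(b_1)\ge0\ge y\cdot\alpha(b_2).$$

Since $|W_{b_1}-W_{b_2}|\le\varepsilon'$ on $[0,C]^\ell$, both vectors minimize $W_{b_1}$ up to $3\varepsilon'$. So does a convex combination $\alpha$ of them with $y\cdot\alpha=0$. By (14), $G_{b_1}(\alpha)\le3\varepsilon'/t+\varepsilon/2=\varepsilon$. □

## 4 Conclusion and open problems

For the Gaussian kernel and a fixed offset, the duality gap shows where an approximate solution can be wrong. Examples more than about $\log^{3/2}(\ell C/\varepsilon)$ kernel widths away have negligible influence in fixed dimension, and this order is attained. Independent local solutions can therefore be combined into one dual vector that meets the global stopping criterion of [13]. Statistical guarantees for $\varepsilon$-approximate minimizers of (1) apply to it without change.

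Our running times contain large powers of $\log M$ that grow with $d$, and they assume exact arithmetic. We make no claim about their practical efficiency. The certificate of Theorem 1 is explicit and can be used with any dual solver.

Three questions remain open. Can an optimized offset be maintained to high accuracy in sublinear update time? Is polynomial update time necessary for dense data when $d\ge2$? What is the best constant in the exponent of Theorem 2?
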